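# Backstepping kernels and $L^p$ overshoot for linear parabolic PDEs with monotone reaction profiles of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a 1-D linear parabolic PDE with a $C^1$ reaction coefficient $c_1(x)+c_2(t)$ and a $C^1$ Volterra term. It is controlled at $x=1$ by the backstepping feedback of Chen, Zheng and Zhu, which keeps the reaction term in the target system and adds a damping $\lambda_0\ge0$. We bound the $L^2$-norm of the kernel $k(x,\cdot)$, and the closed-loop overshoot in $L^p$ for every $p\in[1,+\infty]$, by quantities in which $c_1$ enters only through its largest drop towards the actuator. For nondecreasing $c_1$ the bounds do not depend on $c_1$ at all. If in addition the Volterra term is absent, then
$$\|k(x,\cdot)\|_{L^2(0,x)}\le\tfrac12\lambda_0x^{3/2}\cosh(\sqrt{\lambda_0}\,x),$$
and neither the factor $\frac12$ nor the exponential rate can be improved. We also prove a converse for $c_1=c_0+rh$ without Volterra term. The kernel, or the overshoot, is bounded uniformly for $r\ge0$ and $\lambda_0$ in a nondegenerate compact interval of $(0,+\infty)$ if and only if $h$ is nondecreasing.

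## 1 Introduction

Backstepping stabilizes a parabolic PDE by mapping it onto a stable target system through a Volterra transformation; see, e.g., [5, 7, 11]. The target system fixes the decay rate. The constant in front of the exponential, called the overshoot, is usually estimated by the norms of the transformation and its inverse. The same constant measures the continuous dependence of solutions on initial data.

Most designs cancel the reaction term and use the target $u_t=u_{xx}-\lambda_0u$. For a reaction coefficient $c(x,t)=c_1(x)+c_2(t)$, Chen, Zheng and Zhu [1] chose instead
$$u_t=u_{xx}+(c(x,t)-\lambda_0)u .$$
Their purpose was to obtain a time-independent kernel $k$, and they proved stability in $L^p$ for all $p\in[1,+\infty]$. Their kernel estimate, obtained by successive approximation, is exponential in $\max c_1-\min c_1$.

However, this design does not have to remove $c_1$, and so one may ask: *does the size of $c_1$ affect the kernel and the overshoot at all?* We show that the answer depends on the direction in which $c_1$ varies. An increase towards the actuator, however large or steep, costs nothing in our bounds. A decrease has an exponential cost.

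Quantitative stabilization has mainly been studied as a function of the decay rate $\lambda$. Coron and Nguyen [2] proved kernel bounds $e^{C\sqrt\lambda}$, with polynomial bounds for the inverse kernel. Recently, Xiang, Xiao and Zhang [14] obtained an overshoot $e^{C\sqrt\lambda}$ for non-self-adjoint equations with internal control. In both works $C$ depends on the coefficients.

Uniformity in a large potential is known for special families. The explicit kernels on balls of Vazquez and Krstic [13] are bounded uniformly in the angular mode, and Ervedoza [3] treated inverse-square potentials by Carleman estimates. In the opposite direction, potential barriers are known to make observation exponentially expensive; see, e.g., [6]. To our knowledge, no kernel or overshoot bound valid for all monotone profiles was available.

Successive approximation takes the absolute value of the coefficient in the kernel equation, and so loses its sign. We argue spectrally instead:

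- we regard the backstepping map as a transformation operator [8] and read the Fourier coefficients of $k(x,\cdot)$ from spectral data, as in inverse spectral theory [10];
- we bound each coefficient by a comparison lemma based on Sonin's monotone function [12, §7.31];
- we sum the coefficients by combining Rellich's identity [4, 9] with a trace inequality.

These tools are classical. The contribution of the paper consists of two results:

- kernel and overshoot bounds that involve $c_1$ only through its largest drop, the latter for all $p$, including the range $p\in[1,2)$ emphasized in [1];
- a converse, for families $c_0+rh$ without Volterra term, showing that monotonicity is necessary.

Section 2 states the results. Section 3 contains two spectral lemmas, which are applied to the kernels in Section 4. Section 5 treats the overshoot and the converse, and Section 6 concludes.

**Notation.** We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$, $\|\cdot\|_{p\to p}$ for the operator norm, and $w[t]:=w(\cdot,t)$. Let $D:=\{(x,y):0\le y\le x\le1\}$. For $k\in C(D)$, put
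$$\|k\|_*:=\max_{x\in[0,1]}\|k(x,\cdot)\|_{L^2(0,x)}.$$
This is the norm from $L^2$ to $L^\infty$ of the Volterra operator with kernel $k$.

## 2 Problem Setting, Main Results and Technical Line

### 2.1 Problem Setting and Main Results

Consider, on $(0,1)\times(0,+\infty)$, the system
$$
\begin{aligned}
&w_t=w_{xx}+\big(c_1(x)+c_2(t)\big)w+\int_0^xf(x,y)w(y,t)\,dy,\\
&w_x(0,t)=0,\qquad w_x(1,t)=U(t),\qquad w[0]=w_0 .
\end{aligned}\tag{1}
$$
Throughout, $c_1\in C^1([0,1])$, $f\in C^1([0,1]^2)$, and $c_2$ is bounded and $C^1$. All three are real-valued. Given $\lambda_0\ge0$, let $k$ solve
$$
\begin{aligned}
&k_{xx}-k_{yy}=\big(\lambda_0-c_1(x)+c_1(y)\big)k+f(x,y)+\int_y^xk(x,z)f(z,y)\,dz\quad\text{in }D,\\
&k(x,x)=\tfrac12\lambda_0x,\qquad k_y(x,0)=0 .
\end{aligned}\tag{2}
$$
By [1, Proposition 4.1], problem (2) has a unique solution $k\in C^2(D)$. The feedback law is
$$U(t)=-k(1,1)w(1,t)-\int_0^1k_x(1,y)w(y,t)\,dy.\tag{3}$$

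Let $K$ and $F$ be the Volterra operators with kernels $k$ and $f$. Put $T:=I+K$ and write $T^{-1}=I-L$, where $L$ has a kernel $l\in C^2(D)$. Let $\mathcal Av:=v''+c_1v$. The operator $T$ maps $\{v\in H^2(0,1):v'(0)=0\}$ onto itself. On this space, integration by parts and (2) give
$$(\mathcal A-\lambda_0)Tv=T(\mathcal A+F)v,\qquad (Tv)(0)=v(0).\tag{4}$$

Let $A$ be the operator $\mathcal A-\max c_1$ with Neumann conditions at both ends. Since (3) means $(Tw)_x(1,t)=0$, the closed-loop solution is
$$w[t]=\exp\Big(\int_0^t\big(\max c_1+c_2(\tau)-\lambda_0\big)d\tau\Big)S(t)w_0,\qquad S(t):=T^{-1}e^{tA}T .$$
This formula also defines the solution for $w_0\in L^p(0,1)$. We call
$$\mathcal C_p:=\sup_{t\ge0}\|S(t)\|_{p\to p}\ge1$$
the *overshoot*. With $\underline\lambda:=\lambda_0-\sup(c_1+c_2)$, we have
$$\|w[t]\|_p\le\mathcal C_p\,e^{-\underline\lambda t}\|w_0\|_p,\qquad t\ge0.\tag{5}$$
When $c_2$ is constant, $\mathcal C_p$ is the best constant in (5). Adding a constant to $c_1$ changes neither $k$ nor $\mathcal C_p$.

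Define the *largest drop* of $c_1$ by
$$\delta:=\max_{0\le y\le x\le1}\big(c_1(y)-c_1(x)\big).$$
Thus $\delta=0$ exactly when $c_1$ is nondecreasing. Put $\overline f:=\max|f|$ and $N:=1+\lambda_0+\delta+\overline f$.

**Theorem 2.1.** *Let $\lambda_0\ge0$ and $p\in[1,+\infty]$.*

*(i) If $f=0$ and $c_1$ is nondecreasing, then for all $x\in[0,1]$,*
$$\|k(x,\cdot)\|_{L^2(0,x)}\le\frac{\lambda_0x^{3/2}}2\cosh\big(\sqrt{\lambda_0}\,x\big),\qquad
\|l(x,\cdot)\|_{L^2(0,x)}\le\frac{\lambda_0x^{3/2}}2\Big(1+\frac{\lambda_0x^2}2\Big).$$

*(ii) If $f=0$ and $c_1$ is arbitrary, then, with an absolute constant $C$,*
$$\|k\|_*\le3N^3\cosh\sqrt{\lambda_0+\delta},\qquad \mathcal C_p\le CN^{15}e^{\sqrt{\lambda_0}+5\sqrt\delta}.$$

*(iii) For arbitrary $f$ and $c_1$,*
$$\|l\|_*\le3N^3\cosh\sqrt{\delta+\overline f},\qquad \|k\|_*+\mathcal C_p\le M(1+\lambda_0)^{15}e^{\sqrt{\lambda_0}},$$
*where $M$ depends only on an upper bound for $\delta+\overline f$.*

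**Theorem 2.2.** *Let $f=0$ and $c_1=c_0+rh$, where $c_0,h\in C^1([0,1])$ and $r\ge0$. Let $\Lambda\subset(0,+\infty)$ be a nondegenerate compact interval.*

*(i) If $h$ is nondecreasing, then $\|k\|_*$, $\|l\|_*$ and $\mathcal C_p$ are bounded uniformly in $r\ge0$, $\lambda_0\in\Lambda$ and $p\in[1,+\infty]$.*

*(ii) Otherwise there are $\kappa,C>0$ such that, for all large $r$ and all $p\in[1,+\infty]$,*
$$e^{\kappa\sqrt r}\le\|k\|_*\le e^{C\sqrt r},\qquad \|T\|_{p\to p}\ge e^{\kappa\sqrt r}\qquad\text{for all }\lambda_0\in\Lambda,$$
$$e^{\kappa\sqrt r}\le\mathcal C_p\le e^{C\sqrt r}\qquad\text{for all }\lambda_0\in\Lambda\setminus Z_r .$$
*The set $Z_r$ is independent of $p$ and has measure at most $Cr^{-1/6}$. It can be taken empty if $h(1)<\max h$.*

Uniformity in $r$ is what is needed to treat infinitely many transverse modes at once. Let $0\le\gamma\in C^1([0,1])$ and consider
$$w_t=w_{xx}+\gamma(x)w_{zz}+\big(c_0(x)+c_2(t)\big)w\quad\text{on }(0,1)\times(0,\pi),$$
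with $w_x=0$ at $x=0$ and Neumann control at $x=1$. Solutions are understood through their expansion in $\sin jz$. The $j$-th mode is (1) with $f=0$ and $c_1=c_0-j^2\gamma$. Apply (2)–(3) to every mode with the same $\lambda_0>0$.

**Corollary 2.3.** *The resulting transformation is bounded on $L^2((0,1)\times(0,\pi))$ if and only if $\gamma$ is nonincreasing. In that case it is boundedly invertible, and*
$$\|w[t]\|_{L^2}\le Ce^{-(\lambda_0-\sup(c_0+c_2))t}\|w_0\|_{L^2},$$
*where $C$ depends only on $\lambda_0$ and the largest drop of $c_0$.*

Here $\gamma$ may vanish on an interval, so that the open loop may have infinitely many unstable modes.

**Remark 2.1.** Let $f=0$, $\lambda_0>0$, and let $c_1$ be constant. By (4), $T1=\cosh(\sqrt{\lambda_0}x)$ and $T^{-1}1=\cos(\sqrt{\lambda_0}x)$. Hence
$$\|k(x,\cdot)\|_{L^2(0,x)}\ge\frac{\cosh(\sqrt{\lambda_0}x)-1}{\sqrt x},\qquad
\mathcal C_p\ge\lim_{t\to\infty}\|S(t)1\|_1\ge\frac{\sinh\sqrt{\lambda_0}}{3\sqrt{\lambda_0}} .$$
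So the factor $\frac12$ in Theorem 2.1(i) and the exponent $\sqrt{\lambda_0}$ in (i)–(iii) are optimal. The powers of $N$ have not been optimized.

**Remark 2.2.** For $f=0$ and $c_1=rx^2$ with $r\ge0$, a series for $k$ is given in [1, Remark 4.2]. The sign of $r$ turns out to be decisive. For fixed $\lambda_0>0$, both $\|k\|_*$ and $\mathcal C_p$ stay bounded as $r\to+\infty$, while their logarithms are of order $\sqrt{|r|}$ as $r\to-\infty$.

**Remark 2.3.** It is essential that the target keeps $c_1$. Let $f=0$, $c_2=0$ and $c_1=rh$, where $h\le0$ and $h\not\equiv0$. The solution of $\mathcal A\phi=0$, $\phi(0)=1$, $\phi'(0)=0$ satisfies $\|\phi\|_1\ge e^{\kappa\sqrt r}$ for large $r$. The classical transformation onto $u_t=u_{xx}-\lambda_0u$ maps it to $\cosh(\sqrt{\lambda_0}x)$. Its inverse is therefore exponentially large, even for nondecreasing $h$.

### 2.2 Technical Line

For $s\in\mathbb C$, let $\phi_s$ solve
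$$\mathcal A\phi_s=s\phi_s,\qquad\phi_s(0)=1,\qquad\phi_s'(0)=0 .$$
By (4), the function $\psi=T^{-1}\phi_s$ is the unique solution of
$$(\mathcal A+F)\psi=(s-\lambda_0)\psi,\qquad\psi(0)=1,\qquad\psi'(0)=0.\tag{6}$$
In particular,
$$T\phi_s=\phi_{s+\lambda_0}\quad\text{if }f=0.\tag{7}$$

**Step 1.** If $f=0$ and $\phi_s(X)=0$, then (7) gives $\int_0^Xk(X,y)\phi_s(y)\,dy=\phi_{s+\lambda_0}(X)$. After normalization, these numbers are the Fourier coefficients of $k(X,\cdot)$. We bound and sum them, and do the same for $l$. This settles $p\ge2$.

**Step 2.** For $p<2$, a bound on $\|k\|_*$ does not control $\|T\|_{p\to p}$. We bound the feedback in the energy norm and use parabolic smoothing.

**Step 3.** For the converse, we test $T$ and the closed-loop resolvent on a mode trapped behind a drop of $h$.

## 3 Spectral Estimates for the Target System

In this section and the next, $X\in(0,1]$ and $\|\cdot\|$ is the norm of $L^2(0,X)$.

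**Lemma 3.1.** *Let $a$ be Lipschitz and nondecreasing on $[0,X]$ with $a(X)\ge0$, and let $g$ be continuous. Suppose that*
$$\chi''+a\chi=0,\qquad\psi''+a\psi=g,\qquad\chi(0)=\psi(0)=1,\qquad\chi'(0)=\psi'(0)=0 .$$
*Let $B$ be either of the functionals $Bv=v(X)$ and $Bv=v'(X)/\sqrt{1+a(X)}$.*

*(i) If $|g(x)|\le\nu_1|\psi(x)|+\nu_2\int_0^x|\psi|$ with $\nu_1,\nu_2\ge0$, and $\nu:=\sqrt{\nu_1+\nu_2}$, then*
$$\|\psi\|\le\cosh(\nu X)\|\chi\|,\qquad|B\psi|\le\cosh(\nu X)\big(|B\chi|+\nu^2\|\chi\|\big).$$

*(ii) If $g=v\psi$ with $0\le v\le\nu^2$, then*
$$\|\chi\|\le\big(1+\tfrac12\nu^2X^2\big)\|\psi\|,\qquad|B\chi|\le|B\psi|+\nu^2\|\psi\|.$$

**Proof.** Let $x_0:=\min\{x:a(x)\ge0\}$. Since $a\le0$ on $[0,x_0)$, the function $\chi$ is positive and nondecreasing on $[0,x_0]$. On this interval $q:=\psi/\chi$ satisfies
$$q(0)=1,\qquad q'(x)=\chi(x)^{-2}\int_0^x\chi g\,dy.\tag{8}$$

For $y\ge x_0$, let $G(\cdot,y)$ solve $G_{xx}+aG=0$ with $G=0$ and $G_x=1$ at $x=y$. We claim that
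$$|G(x,y)|\le x-y,\qquad|G_x(x,y)|\le\sqrt{1+a(x)}\qquad(x_0\le y\le x\le X).\tag{9}$$
Up to the first zero $y_1$ of $G_x$, if there is one, $G$ is nonnegative and concave. So $0\le G_x\le1$ there and (9) holds. We have $a(y_1)>0$, since otherwise $G_x\equiv1$ on $[y,y_1]$. Beyond $y_1$,
$$\big(G^2+G_x^2/a\big)_x=-a'G_x^2/a^2\le0\quad\text{a.e.}$$
Hence $G^2+G_x^2/a\le(y_1-y)^2$, which proves (9).

Put $\rho:=\psi-q(x_0)\chi$. Then $\rho(x_0)=0$, and (8) gives $|\rho'(x_0)|\le\int_0^{x_0}|g|$. For $x\ge x_0$,
$$\rho(x)=G(x,x_0)\rho'(x_0)+\int_{x_0}^xG(x,y)g(y)\,dy .$$
By (9), it follows that
$$|\rho(x)|\le\int_0^x\big(x-\max\{y,x_0\}\big)|g(y)|\,dy\quad(x\ge x_0),\qquad|B\rho|\le\int_0^X|g|\,dy.\tag{10}$$

To prove (i), let $Q(x):=\max_{[0,x]}|q|$. Since $\chi$ is nondecreasing on $[0,x_0]$, we have $|g|\le\nu^2Q\chi$ there. Then (8) gives $Q(x)\le1+\nu^2\int_0^x(x-y)Q(y)\,dy$, and so
$$|\psi(x)|\le\cosh(\nu x)\chi(x)\quad\text{on }[0,x_0].\tag{11}$$

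The weight in (10) is nonincreasing in $y$, and $x\le1$. By Fubini's theorem, (10) therefore remains true with $|g|$ replaced by $\nu^2|\psi|$. Thus, for $x\ge x_0$,
$$|\psi(x)|\le\cosh(\nu x_0)|\chi(x)|+\nu^2(x-x_0)\int_0^{x_0}\cosh(\nu y)\chi(y)\,dy+\nu^2\int_{x_0}^x(x-y)|\psi(y)|\,dy .$$
The resolvent kernel of $\nu^2(x-y)$ is $\nu\sinh(\nu(x-y))$. Hence $|\psi|\le P|\chi|$ on $[0,X]$, where $Pv(x):=\cosh(\nu x)v(x)$ for $x\le x_0$, and for $x>x_0$,
$$Pv(x):=\cosh(\nu x_0)\Big(v(x)+\int_{x_0}^x\nu\sinh(\nu(x-y))v(y)\,dy\Big)+\nu\sinh(\nu(x-x_0))\int_0^{x_0}\cosh(\nu y)v(y)\,dy .$$
The operator $P$ preserves positivity, and
$$P1(x)=\cosh(\nu x),\qquad P^*1(y)=\cosh\big(\nu\min\{y,x_0\}\big)\cosh\big(\nu(X-\max\{y,x_0\})\big).$$
Both functions are at most $\cosh(\nu X)$. So $P$ has norm at most $\cosh(\nu X)$ on $L^\infty$ and on $L^1$, and hence on $L^2$. This is the first inequality in (i). The second follows from $B\psi=q(x_0)B\chi+B\rho$, (10) and (11).

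In case (ii), (8) shows that $q\ge1$ on $[0,x_0]$. Hence $|\chi|\le|\psi|$ on $[0,x_0]$, $|\chi|\le|\psi|+|\rho|$ on $[x_0,X]$, and $|B\chi|\le|B\psi|+|B\rho|$. Both assertions now follow from (10) and Young's convolution inequality. ∎

Let $m(x):=\max_{[0,x]}c_1$. This function is Lipschitz and nondecreasing, and $0\le m-c_1\le\delta$.

Consider $\mathcal A$ on $(0,X)$ with $v'(0)=0$ and either $v(X)=0$ (the *Dirichlet case*) or $v'(X)=0$ (the *Neumann case*). Let $s_n\le m(X)$ be its eigenvalues. The functions $e_n:=\phi_{s_n}/\|\phi_{s_n}\|$ form an orthonormal basis. Define
$$b_n:=\big(e_n'(X)^2+(m(X)-s_n)e_n(X)^2\big)^{1/2}.$$

**Lemma 3.2.** *In both cases, $\sum_n(1+b_n^2)^{-1}\le3+\delta$. In the Dirichlet case with $\delta=0$, moreover, $\sum_nb_n^{-2}\le X^3/4$.*

**Proof.** Put $a:=m-s_n$ and $v:=m-c_1$, so that $e_n''+ae_n=ve_n$. Multiplying by $e_n$ gives $\int ae_n^2=\|e_n'\|^2+\int ve_n^2$. Integrating the derivative of $x(e_n'^2+ae_n^2)$ over $(0,X)$ then gives the Rellich identity
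$$Xb_n^2=2\|e_n'\|^2+\int_0^X(v+xm')e_n^2\,dx+2\int_0^Xxve_ne_n'\,dx\ \ge\ 2\|e_n'\|^2-2\delta\|e_n'\|.\tag{12}$$

Let $H:=-d^2/dx^2$ with the same boundary conditions. Let $R>0$; in the Dirichlet case $R=0$ is also allowed. The Cauchy–Schwarz inequality gives
$$1\le\big(\|e_n'\|^2+R^2\big)\big\langle(H+R^2)^{-1}e_n,e_n\big\rangle .$$
Summing over the basis, we obtain
$$\sum_n\frac1{\|e_n'\|^2+R^2}\le\operatorname{tr}(H+R^2)^{-1}.\tag{13}$$
The right-hand side does not involve $c_1$.

In the Dirichlet case, $\operatorname{tr}H^{-1}=\sum_{j\ge0}X^2/((j+\frac12)\pi)^2=X^2/2$. If $\delta=0$, then (12) and (13) give the second assertion.

In general, (12) implies $b_n^2\ge\|e_n'\|^2-\delta^2$. With $R^2:=1+\delta^2$, this yields $\|e_n'\|^2+R^2\le2R^2(1+b_n^2)$. Therefore
$$\sum_n\frac1{1+b_n^2}\le2R^2\sum_{j\ge0}\frac1{j^2\pi^2+R^2}\le2+R\le3+\delta.\qquad∎$$

## 4 Estimates of Kernel Functions

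For $u\in H^1(0,1)$, define
$$\|u\|_V^2:=\int_0^1\big(u'^2+(1+\max c_1-c_1)u^2\big)dx,\qquad\Gamma u:=(Lu)'(1)=l(1,1)u(1)+\int_0^1l_x(1,y)u(y)\,dy .$$
Up to sign, $\Gamma$ is the feedback (3) written in the target variable. Put
$$\beta:=3N^3\cosh\sqrt{\delta+\overline f}.$$

**Proposition 4.1.** *All the bounds on $k$ and $l$ in Theorem 2.1 hold. In addition,*
$$|\Gamma u|\le\beta\|u\|_V\quad\text{for all }u\in H^1(0,1),\qquad 1+\|k\|_*\le M(1+\lambda_0)^3e^{\sqrt{\lambda_0}},\tag{14}$$
*where $M$ depends only on an upper bound for $\delta+\overline f$.*

**Proof.** *The kernel $l$.* Let $s=s_n$ be an eigenvalue in either case. Let $\phi:=\phi_s$ and $\psi:=T^{-1}\phi$. Take $a:=m-s+\lambda_0$ in Lemma 3.1, and choose $B$ according to the boundary condition, so that $B\phi=0$. By (6),
$$\phi''+a\phi=(m-c_1+\lambda_0)\phi,\qquad\psi''+a\psi=(m-c_1)\psi-F\psi .$$
Part (ii) of the lemma, applied to $\phi$, gives $\|\chi\|\le N\|\phi\|$ and $|B\chi|\le N\|\phi\|$. Part (i), applied to $\psi$ with $\nu^2=\delta+\overline f$, then gives
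$$\|\psi\|\le N\cosh\nu\,\|\phi\|,\qquad|B\psi|\le N^2\cosh\nu\,\|\phi\|.\tag{15}$$
By Green's formula and (6),
$$\big|(\psi'e_n-\psi e_n')(X)\big|=\Big|\int_0^Xe_n(\mathcal A-s)\psi\,dx\Big|\le(\lambda_0+\overline f)\|\psi\|.\tag{16}$$

In the Dirichlet case, the left-hand side of (16) is $b_n|\psi(X)|$. Moreover $\int_0^Xl(X,y)e_n(y)\,dy=-\psi(X)/\|\phi\|$. So (15) and (16) yield
$$\Big|\int_0^Xl(X,y)e_n(y)\,dy\Big|^2\le\frac{2N^4\cosh^2\nu}{1+b_n^2}.$$
Parseval's identity and Lemma 3.2 give $\|l(X,\cdot)\|^2\le6N^5\cosh^2\nu\le\beta^2$.

*The functional $\Gamma$.* Take the Neumann case with $X=1$, and put $\omega_n:=(1+m(1)-s_n)^{1/2}$. Then
$$\Gamma e_n=-\psi'(1)/\|\phi\|,\qquad1+a(1)\le N\omega_n^2,\qquad b_n\le\omega_n|e_n(1)|.$$
Hence (15) and (16) give
$$\frac{|\Gamma e_n|^2}{\omega_n^2}\le\frac{2N^5\cosh^2\nu}{1+b_n^2}.$$
By Lemma 3.2, the sum of these terms is at most $\beta^2$. The functions $e_n/\omega_n$ form an orthonormal basis of $(H^1,\|\cdot\|_V)$, and $\Gamma$ is continuous on this space. This proves the first bound in (14).

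*The kernel $k$ for $f=0$.* In the Dirichlet case, take instead $\psi:=T\phi=\phi_{s+\lambda_0}$ and $a:=m-s$. Then
$$\phi''+a\phi=(m-c_1)\phi,\qquad\psi''+a\psi=(m-c_1+\lambda_0)\psi .$$
So (15) and (16) hold with $\nu^2=\lambda_0+\delta$. The Fourier coefficient of $k(X,\cdot)$ is $\psi(X)/\|\phi\|$, and the same summation gives $\|k\|_*\le3N^3\cosh\sqrt{\lambda_0+\delta}$.

*The case $f=0$, $\delta=0$.* In the argument for $k$ we now have $\chi=\phi$, so $\|\psi\|\le\cosh(\sqrt{\lambda_0}X)\|\phi\|$. In the argument for $l$ we have $\chi=\psi$, so $\|\psi\|\le(1+\frac12\lambda_0X^2)\|\phi\|$. In both, (16) bounds the Fourier coefficient by $\lambda_0\|\psi\|/(b_n\|\phi\|)$. Theorem 2.1(i) follows from $\sum b_n^{-2}\le X^3/4$.

*The kernel $k$ for general $f$.* Write $T_{\lambda_0,f}$ to display the parameters. By (6), the operators $T_{\lambda_0,f}^{-1}$ and $T_{0,f}^{-1}T_{\lambda_0,0}^{-1}$ agree on every $\phi_s$, and hence on $L^2(0,1)$. Thus $T_{\lambda_0,f}=T_{\lambda_0,0}T_{0,f}$.

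Let $k_0,l_0,\beta_0$ correspond to $T_{0,f}$. The identity $k_0(x,y)=l_0(x,y)+\int_y^xl_0(x,z)k_0(z,y)\,dz$ and the bound $\|l_0\|_*\le\beta_0$ give
$$\|k_0(x,\cdot)\|_{L^2(0,x)}^2\le2\beta_0^2+2\beta_0^2\int_0^x\|k_0(z,\cdot)\|_{L^2(0,z)}^2\,dz .$$
By Gronwall's inequality, $\|k_0\|_*\le\sqrt2\,\beta_0e^{\beta_0^2}$, which depends only on $\delta+\overline f$. The quantity $1+\|k\|_*$ is submultiplicative under composition of transformations. The second bound in (14) therefore follows from the case $f=0$. ∎

## 5 Overshoot of the Original System

In this section we subtract a constant from $c_1$ so that $\max c_1=0$.

**Proof of Theorem 2.1.** By Proposition 4.1, it suffices to show that
$$\mathcal C_p\le C\Theta\beta^4,\qquad\Theta:=1+\|k\|_* .\tag{17}$$
In this proof $C$ denotes absolute constants.

Since $c_1\le0$, the kernel $E(t,x,y)$ of $e^{tA}$ is nonnegative and is dominated by the Neumann heat kernel. Hence $e^{tA}$ is a contraction on every $L^p$, and
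$$\|E(t,\cdot,y)\|_2\le Ct^{-1/4}\qquad(0<t\le1,\ 0\le y\le1).\tag{18}$$
For $p\ge2$ we have $\|T\|_{p\to p}\le\Theta$ and $\|T^{-1}\|_{p\to p}\le1+\beta$, which proves (17).

Now let $p\in[1,2)$. By density and scaling, we may take $w_0\in L^2$ with $\|w_0\|_1=1$. Put
$$v:=e^{tA}w_0,\qquad z:=Tv,\qquad\xi:=e^{tA}Tw_0-z,$$
so that $S(t)w_0=v+T^{-1}\xi$.

For $0<t\le1$, (18) and the spectral theorem give $\|v\|_2\le Ct^{-1/4}$ and $\|Av\|_2\le Ct^{-5/4}$. By (4), $\mathcal Az=T(A+F+\lambda_0)v$. Therefore
$$\|z\|_2\le C\Theta t^{-1/4},\qquad\|\mathcal Az\|_2\le CN\Theta t^{-5/4}.$$
From $v=z-Lz$ and $v_x(1,t)=0$ we get $z_x(1,t)=\Gamma z$. We integrate by parts and use (14) together with $z(1,t)^2\le3\|z\|_2\|z\|_V$:
$$\|z\|_V^2=\|z\|_2^2-\langle\mathcal Az,z\rangle+z(1,t)\Gamma z\le CN\Theta^2t^{-3/2}+\sqrt3\,\beta\|z\|_2^{1/2}\|z\|_V^{3/2}.$$
Young's inequality and $N\le\beta$ give $\|z\|_V\le C\Theta\beta^2t^{-3/4}$. Hence
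$$|\Gamma z[t]|\le C\Theta\beta^3t^{-3/4}.\tag{19}$$

The function $\xi$ solves
$$\xi_t=\mathcal A\xi+T(F+\lambda_0)v,\qquad\xi_x(0,t)=0,\qquad\xi_x(1,t)=-\Gamma z,\qquad\xi[0]=0 .$$
Testing against the eigenfunctions of $A$ gives Duhamel's formula
$$\xi[t]=\int_0^te^{(t-\tau)A}T(F+\lambda_0)v[\tau]\,d\tau-\int_0^tE(t-\tau,\cdot,1)\,\Gamma z[\tau]\,d\tau .$$
Since $\int_0^t(t-\tau)^{-1/4}\tau^{-3/4}d\tau=\pi\sqrt2$, (18) and (19) imply $\|\xi[t]\|_2\le C\Theta\beta^3$ for $t\le1$. For such $t$ we obtain
$$\|S(t)w_0\|_p\le\|w_0\|_p+C\Theta\beta^4 .$$
For $t\ge1$, we have $\|e^{tA}Tw_0\|_2\le\|\xi[1]+z[1]\|_2\le C\Theta\beta^3$, and so $\|S(t)w_0\|_2\le C\Theta\beta^4$. As $\|w_0\|_p\ge1$, this proves (17). ∎

**Proof of Theorem 2.2.** If $h$ is nondecreasing, then $\delta$ is at most the largest drop of $c_0$. For any $h$, we have $\delta\le C(1+r)$. So (i) and the upper bounds in (ii) follow from Theorem 2.1.

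Suppose that $h$ is not nondecreasing. From now on $r$ is large, and constants depend only on $c_0,h,\Lambda$. We use two standard facts. First, integrating the equation gives
$$\max_{[0,x]}|\phi_\sigma'|\le Cr\|\phi_\sigma\|_{L^1(0,x)}\qquad\text{for }|\sigma|=O(r).\tag{20}$$
Second, for $x>0$, the functions $\sigma\mapsto\phi_\sigma(x)$ and $\sigma\mapsto\phi_\sigma'(x)$ are entire of order $\frac12$. Their zeros are real and simple, and are the eigenvalues on $(0,x)$ in the Dirichlet and Neumann cases, respectively [8]. By Hadamard's theorem, each such function $Y$, with zeros $\sigma_j$, satisfies
$$\frac{Y(\sigma)}{Y(\sigma')}=\prod_j\frac{\sigma-\sigma_j}{\sigma'-\sigma_j}\qquad\text{whenever }Y(\sigma')\ne0.\tag{21}$$

*A trapped mode.* Choose $X$ with $h(X)<\max_{[0,X]}h$, taking $X=1$ if $h(1)<\max h$. There are $d,\eta>0$ and an open interval $O\subset(0,X-2d)$ such that
$$\inf_Oh\ge\max_{[X-2d,X]}h+2\eta^2 .$$
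Let $s\in[-Cr,0]$ be the largest eigenvalue on $(0,X)$ in the Neumann case. Then $\phi_s>0$ on $[0,X]$. Put
$$\Phi:=\max_{[0,X]}\phi_s,\qquad\varepsilon:=e^{-\eta d\sqrt r}.$$

Inserting a fixed function supported in $O$ into the Rayleigh quotient shows that $s-c_1\ge\eta^2r$ on $[X-2d,X]$. On that interval, the maximum principle gives
$$\phi_s(x)\le\Phi\,\frac{\cosh(\eta\sqrt r(X-x))}{\cosh(2\eta d\sqrt r)} .$$
Consequently,
$$\phi_s\le2\varepsilon\Phi\ \text{ and }\ |\phi_s'|\le Cr\varepsilon\Phi\ \text{ on }[X-d,X],\qquad\int_0^{X-d}\phi_s^2\,dx\ge\frac{\Phi^2}{Cr}.\tag{22}$$
The bound on $\phi_s'$ follows by integrating the equation from $X$. The last bound follows from (20), since $\Phi$ is attained in $[0,X-d]$.

By Green's formula and (22), the derivative of $\sigma\mapsto\phi_\sigma'(X)$ at its largest zero $s$ is
$$\frac1{\phi_s(X)}\int_0^X\phi_s^2\,dx\ge\frac{\Phi}{Cr\varepsilon}.$$
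Let $\zeta=\lambda_0$ or $\zeta=\mathrm i$. Every other zero satisfies $|s+\zeta-\sigma_j|\ge|s-\sigma_j|$. Letting $\sigma'\to s$ in (21), and then using (20), we get
$$\Phi\le Cr\varepsilon\,|\phi_{s+\zeta}'(X)|\le Cr^2\varepsilon\,\|\phi_{s+\zeta}\|_{L^1(0,X)}.\tag{23}$$

*The transformation.* By (7), $T(\phi_s\mathbf 1_{[0,X]})=\phi_{s+\lambda_0}$ on $[0,X]$. So (23) gives $\|T\|_{p\to p}\ge1/(Cr^2\varepsilon)$ for every $p$. Since $\|T\|_{2\to2}\le1+\|k\|_*$, the lower bounds for $T$ and $k$ follow.

*The overshoot.* Put $\Delta(\sigma):=\phi_\sigma'(1)$. Using (7), we compute
$$\int_0^\infty e^{-(1+\lambda_0)t}S(t)\phi_s\,dt=T^{-1}(1+\lambda_0-A)^{-1}\phi_{s+\lambda_0}=\frac1{1-s}\Big(\phi_s-\frac{\Delta(s+\lambda_0)}{\Delta(1+\lambda_0)}\phi_1\Big).$$
The $L^1$-norm of the left-hand side is at most $\mathcal C_p\|\phi_s\|_\infty$.

The proof of (11) used only $a\le0$, and not the monotonicity of $a$. With $a=c_1-1$, it gives $\phi_{1+\lambda_0}\le\cosh(\sqrt{\lambda_0})\,\phi_1$ on $[0,1]$. So $0<\Delta(1+\lambda_0)\le Cr\|\phi_1\|_1$ by (20). We conclude that
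$$|\Delta(s+\lambda_0)|\le Cr^2\,\mathcal C_p\|\phi_s\|_\infty.\tag{24}$$
If $X=1$, then (23) and (24) give $\mathcal C_p\ge1/(Cr^3\varepsilon)$ for every $\lambda_0\in\Lambda$, and the proof is complete.

Suppose that $X<1$. Fix a smooth cutoff $\vartheta$ that equals $1$ on $[0,X-d]$ and vanishes on $[X-d/2,1]$. By (22),
$$\|(\mathcal A-s)(\vartheta\phi_s)\|_2\le Cr^2\varepsilon\|\vartheta\phi_s\|_2 .$$
Hence, for each $x\in[X,1]$, the Dirichlet case on $(0,x)$ has an eigenvalue within $Cr^2\varepsilon$ of $s$. In the product (21) for $\phi_s(x)/\phi_{s+\mathrm i}(x)$, the corresponding factor has modulus at most $Cr^2\varepsilon$. All other factors have modulus at most $1$. Combining this with (23) for $\zeta=\mathrm i$, we obtain
$$\|\phi_s\|_\infty\le Cr^2\varepsilon\|\phi_{s+\mathrm i}\|_\infty .$$

Green's formula gives $\|\phi_{s+\mathrm i}\|_2^2=\operatorname{Im}\big(\Delta(s+\mathrm i)\overline{\phi_{s+\mathrm i}(1)}\big)$, and (20) gives $\|\phi_{s+\mathrm i}\|_\infty\le Cr\|\phi_{s+\mathrm i}\|_2$. Hence $\|\phi_{s+\mathrm i}\|_\infty\le Cr^2|\Delta(s+\mathrm i)|$, and (24) becomes
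$$\mathcal C_p\ge\frac{e^{\eta d\sqrt r}}{Cr^6}\,\Big|\frac{\Delta(s+\lambda_0)}{\Delta(s+\mathrm i)}\Big|.\tag{25}$$

Let $s_n$ be the eigenvalues of $A$. For every real $t$,
$$\int_\Lambda\log^+\frac{|t+\mathrm i|}{|t+\lambda|}\,d\lambda\le\frac C{1+|t|}.$$
By (21) and Lemma A.1 in the Appendix, it follows that
$$\int_\Lambda\log^+\Big|\frac{\Delta(s+\mathrm i)}{\Delta(s+\lambda)}\Big|\,d\lambda\le C\sum_n\frac1{1+|s-s_n|}\le Cr^{1/3}.$$
Let $Z_r$ be the set on which the integrand exceeds $\frac12\eta d\sqrt r$. Its measure is at most $Cr^{-1/6}$. Outside $Z_r$, (25) gives the required lower bound with $\kappa=\eta d/4$. ∎

**Proof of Corollary 2.3.** The transformation is the orthogonal sum of the transformations $T_j$ of the modes, so its norm is $\sup_j\|T_j\|_{2\to2}$. The equivalence is Theorem 2.2 with $h=-\gamma$ and $r=j^2$.

If $\gamma$ is nonincreasing, the largest drop of $c_0-j^2\gamma$ is at most that of $c_0$. Theorem 2.1 then bounds $T_j^{-1}$ and the overshoot of each mode uniformly in $j$ and $\gamma$. Since $c_0-j^2\gamma\le c_0$, summing the squares of (5) gives the decay estimate. ∎

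## 6 Conclusion

The target system of [1] was introduced to avoid regularity assumptions in time, but it also has a quantitative advantage. The norms $\|k\|_*$ and $\|l\|_*$, and the overshoot in every $L^p$, are bounded in terms of $\lambda_0$, $\overline f$ and the largest drop of $c_1$. For $f=0$ and along families $c_0+rh$, nondecreasing profiles $h$ are exactly those for which such bounds are uniform in $r$.

Two questions are left open. We do not know whether $\max_D|k|$ is also bounded uniformly over nondecreasing profiles. Nor do we know whether, for $f=0$, the constant profile maximizes $\|k\|_*$ among nondecreasing ones for every $\lambda_0$. Theorem 2.1(i) and Remark 2.1 show that it does so to first order as $\lambda_0\to0$, and on the exponential scale as $\lambda_0\to+\infty$.

## Appendix

### A.1 An eigenvalue count

**Lemma A.1.** *Let $r\ge1$, $\max c_1=0$ and $\|c_1\|_\infty+\|c_1'\|_\infty+|s|\le C_0r$ with $s$ real. Then the eigenvalues $s_0>s_1>\cdots$ of $A$ satisfy*
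$$\sum_n\frac1{1+|s-s_n|}\le Cr^{1/3},$$
*where $C$ depends only on $C_0$.*

**Proof.** Divide $(0,1)$ into $J:=\lceil r^{1/3}\rceil$ equal intervals. Let $c_j^-$ and $c_j^+$ be the minimum and maximum of $c_1$ on the $j$-th one, so that $c_j^+-c_j^-\le C_0r^{2/3}$. Dirichlet–Neumann bracketing gives
$$\sum_{j=1}^J\Big(\frac{\sqrt{(c_j^--\sigma)_+}}{\pi J}-1\Big)\le\#\{n:s_n\ge\sigma\}\le\sum_{j=1}^J\Big(\frac{\sqrt{(c_j^+-\sigma)_+}}{\pi J}+1\Big).$$
Taking $\sigma=s\pm r^{2/3}$, we see that at most $Cr^{1/3}$ eigenvalues satisfy $|s-s_n|<r^{2/3}$. Each of them contributes at most $1$ to the sum.

By the min–max principle, $|s_n+n^2\pi^2|\le C_0r$. So $|s-s_n|\ge n^2$ for $n\ge C\sqrt r$, and these terms contribute $O(1)$. The remaining $O(\sqrt r)$ terms are each at most $r^{-2/3}$. ∎
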